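\documentclass[11pt]{article}
\usepackage{algorithm,algorithmic,amsmath,amssymb,amsthm,fullpage,times}
\usepackage[numbers]{natbib}

\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\norm}[1]{\left\|{#1}\right\|}
\newcommand{\grad}{\nabla}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator*{\Exp}{\mathbf{E}}
\DeclareMathOperator{\dir}{dir}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Variational Coherence with a Moving Center:\\
A Parameter-free Algorithm and the Optimal Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A variationally coherent function decreases, at every point, in the direction
of one fixed center. We ask how fast a function can be minimized when the center
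moves with the point, according to an unknown $\nu$-H\"older map. For Lipschitz
functions that are star-convex with respect to such a map, we prove that the
optimal dimension-free error after $T$ stochastic gradients is
$T^{-\min\{\nu,1/2\}+o(1)}$. For $\nu>1/2$, the last iterate of a parameter-free
algorithm attains the convex rate $O(T^{-1/2})$ with no logarithm of $T$. The
same algorithm converges almost surely under coherence alone, if the sublevel
sets are bounded. The lower bound for $\nu\le1/2$ holds for all randomized
algorithms, even with exact values and gradients. Deterministic algorithms have
no dimension-free rate, even if the center is a Lipschitz function of the point.
\end{abstract}

\section{Introduction}

We study the global minimization of a possibly non-convex function $F$ from
bounded stochastic gradients, with no quantitative assumption on the continuity
of $\grad F$. This requires a link between the gradients and the minimizer
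$x^*$. \emph{Variational coherence} provides one by asking that
$\ip{\grad F(x)}{x-x^*}>0$ for $x\ne x^*$. Its quantitative form,
$\ip{\grad F(x)}{x-x^*}\ge F(x)-F(x^*)$, is \emph{star-convexity}. Orabona and
P\'al~\cite{OP21} gave a parameter-free algorithm that converges almost surely on
variationally coherent functions and whose last iterate has error
$O(T^{-1/2+\epsilon})$ on convex ones.

Both conditions make all points agree on a single center. This agreement lets
$x^*$ serve as the comparator in a regret bound. It also excludes curved
valleys, such as that of the Rosenbrock function. So, we ask:
\emph{how much agreement is needed?} We give each point $x$ its own center
$\Phi(x)$ and require only that nearby points have nearby centers,
\[
\ip{\grad F(x)}{x-\Phi(x)}\ge F(x)-F(x^*),
\qquad
\norm{\Phi(x)-\Phi(x')}\le H\norm{x-x'}^\nu .
\]
The map $\Phi$ is bounded, and the algorithm never observes it.

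We show that the optimal dimension-free error is $T^{-\min\{\nu,1/2\}+o(1)}$.
Thus the convex rate survives for every $\nu>\frac12$ and is lost for every
$\nu<\frac12$. As far as we know, this question has not been studied before.

The upper bound rests on the fact that $\Phi$ has to be learned only along the
trajectory, which is a curve whatever the dimension. Our algorithm does this by
adding up copies of Follow The Regularized Leader (FTRL) with rescaled gradients,
one for each time scale. The lower bound is the harder part. It uses a
multiscale ratchet, in which a coarse descent direction becomes visible only
after many finer ones have been found. The ratchet is driven by a Lipschitz map
without approximate fixed points.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup}
defines the function classes. Section~\ref{sec:main} states the algorithm and
the theorems. Section~\ref{sec:ftrl} bounds the regret against a moving center,
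and Section~\ref{sec:ratchet} builds the hard function. The theorems are proved
in Section~\ref{sec:proofs}, with supporting lemmas proved in the appendices.
Section~\ref{sec:discussion} discusses what remains open.

\section{Related Work}
\label{sec:related}

Variational coherence was studied by Zhou et al.~\cite{Zhou20}, and essentially
the same condition was used by Bottou~\cite{Bottou98}. As observed
in~\cite{OP21}, it goes back to the pseudogradients of Polyak and
Tsypkin~\cite{PT73}, which are directions that make an acute angle with the
gradient. In that theory the algorithm is given the pseudogradient. Here the
pseudogradient $x-\Phi(x)$ is only assumed to exist. Without regularity of
$\Phi$, our inequality is invexity~\cite{Hanson81} at the minimizer. With
constant $\Phi$ it is star-convexity~\cite{NP06}.

The closest rates that we know concern functions that become convex after an
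unknown change of variables. Fatkhullin, He, and Hu~\cite{FHH24} reach error
$\epsilon$ with $\wt O(\epsilon^{-3})$ samples when $F$ is weakly convex, and
they do not need a differentiable change of variables. Tyurin et
al.~\cite{Tyurin26} report $\wt O(\epsilon^{-2})$ for smooth $F$ and locally
near-affine changes of variables. Ghai et al.~\cite{GLH22} and Barakat et
al.~\cite{Barakat26} bound the regret of online gradient descent under a
compatibility condition that relates it to mirror descent. Our upper bound needs
no smoothness, weak convexity, or compatibility, and no convex reformulation has
to exist.

The components of our algorithm are known. Querying near the running average is
the anytime online-to-batch conversion of Cutkosky~\cite{Cut19}. Sampling a
random point of each step, so that gradients measure function differences, comes
from nonsmooth non-convex optimization~\cite{ZLJSJ20,CMO23}, and was combined
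with averaging in~\cite{AMC24}. Those three papers seek stationary points.
Adding learners over a dyadic tree is a form of chaining~\cite{GG15}, used with
parameter-free learners in~\cite{ZCP23}. We treat constraints as in~\cite{CO18},
and we control the size of the predictions by a penalty as in~\cite{ZC22}. The
$\cosh$ potential appears in~\cite{MA13}.

Hiding directions so that they must be found in sequence is the standard route to
oracle lower bounds~\cite{NY83,CDHS20}. The hardness of fixed points goes back
to~\cite{HPV89}, and we use it through a theorem of Lin and
Sternfeld~\cite{LS85}. Our deterministic lower bound adapts the local
interpolation technique developed for Goldstein
stationarity~\cite{JKLSZ23,Kor26,DY26}. The last of these papers also uses fixed
point residuals as gradients. We are not aware of an earlier version of the
ratchet.

\section{Problem Setup and Notation}
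\label{sec:setup}

\paragraph{Problem Setup}
Let $\X\subseteq\R^d$ be closed and convex, possibly all of $\R^d$. We translate
coordinates so that the initial point is $x_0=0\in\X$. The function $F$ is
continuously differentiable on a neighborhood of $\X$ and attains its minimum
$F^*$ over $\X$. In round $t$ the algorithm queries $y_t\in\X$ and receives $g_t$
with $\norm{g_t}\le G$. The conditional mean of $g_t$, given everything generated
before it, is $\grad F(y_t)$. The algorithm knows $\X$ and $G$.

\begin{definition}[Moving center]
Let $D,H\ge0$ and $\nu\in(0,1)$. A \emph{$(D,H,\nu)$-center map} is a map
$\Phi:\X\to\R^d$ such that, for all $x,x'\in\X$,
\[
\norm{\Phi(x)}\le D,\qquad \norm{\Phi(x)-\Phi(x')}\le H\norm{x-x'}^\nu,
\]
and $\Phi(x)-x$ lies in the tangent cone of $\X$ at $x$. Let
$h(x)=\ip{\grad F(x)}{x-\Phi(x)}$. We call $F$ \emph{$\Phi$-coherent} if it has a
unique minimizer $x^*$, $h\ge0$, and $h(x)>0$ for $x\ne x^*$. We call $F$
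\emph{$\Phi$-star-convex} if $h\ge F-F^*$ on $\X$.
\end{definition}

The tangent cone condition holds whenever $\Phi(x)\in\X$. A bounded Lipschitz map
is $\nu$-H\"older for every $\nu<1$. The constant map $\Phi\equiv x^*$ gives back
variational coherence and star-convexity, with $D=\norm{x^*}$ and $H=0$.

For another example, the Rosenbrock function in suitable affine coordinates is
$F(u,v)=u^2+100(v-u^2)^2$. It violates variational coherence at $(1,\frac32)$.
On $[-2,2]^2$, however, the map $\Phi(u,v)=(u/2,0)$ gives
$h=u^2+200(v-u^2)^2\ge F$.

More generally, suppose that $F$ is convex along a differentiable curve
$c_x:[0,1]\to\X$ from $x$ to $x^*$. Then $\Phi(x)=x+c_x'(0)$ satisfies
$h(x)\ge F(x)-F^*$. The curves may be geodesics of an unknown metric, or
preimages of segments under an unknown diffeomorphism $\phi$ for which $\phi(\X)$
and $F\circ\phi^{-1}$ are convex. In the second case
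$\Phi(x)=x+\phi'(x)^{-1}(\phi(x^*)-\phi(x))$. This is a center map if $\X$ is
compact and the Jacobian $\phi'$ is $\nu$-H\"older.

\paragraph{Notation}
Norms without a subscript are Euclidean, and $\Pi_\X$ is the projection onto
$\X$. We set $\dir(v)=v/\norm v$ and $\dir(0)=0$. We write $[n]=\{1,\dots,n\}$
and $\Delta_n=\{x\in\R^n: x\ge0,\ \norm x_1\le1\}$. The vector $x_S$ agrees with
$x$ on the coordinates in $S$ and is zero elsewhere. \emph{Epoch} $k\ge0$ is the
set of integers in $[2^k,2^{k+1})$. Repeated halving splits it into a binary tree
of \emph{dyadic intervals}. An interval $I$ at depth $j(I)$ of this tree has
$|I|=2^{k-j(I)}$ elements.

\section{Main Results}
\label{sec:main}

Algorithm~\ref{alg} runs one learner on each dyadic interval and averages the
sum of their predictions over time. Round $t$ uses one gradient, one projection,
and $O(d\log(2t))$ further operations. It does not use $\Phi$, $D$, $H$, or the
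horizon.

\begin{algorithm}[ht]
\caption{\textsc{Dyadic FTRL with rescaled gradients}}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Gradient bound $G$, exponent $\beta\in(0,\frac12]$
\STATE Set $x_0=0$. Each vector $\theta_I$ starts at $0$.
\FOR{$t=1,2,\dots$}
\STATE $z_{I,t}\leftarrow 2^{-j(I)}\exp\left(-\frac{t+1-\min I}{|I|}\right)
\sinh(\norm{\theta_I})\dir(\theta_I)$ for each dyadic interval $I\ni t$
\STATE $z_t\leftarrow\sum_{I\ni t}z_{I,t}$ and
$\hat x_t\leftarrow((t-1)x_{t-1}+z_t)/t$
\STATE Output $x_t\leftarrow\Pi_\X(\hat x_t)$ and set
$w_t\leftarrow tx_t-(t-1)x_{t-1}$
\STATE Draw $\tau_t$ uniformly from $(t-1,t]$, independently of the past
\STATE Receive $g_t$ at the point
$y_t\leftarrow w_t+\frac{t-1}{\tau_t}(x_{t-1}-w_t)$ of the segment $[x_{t-1},x_t]$
\STATE $\wt g_t\leftarrow g_t+G\dir(\hat x_t-x_t)+Gt^{-\beta}\dir(z_t)$
\STATE $\theta_I\leftarrow\theta_I-\wt g_t/(3G\sqrt{|I|})$ for each dyadic
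interval $I\ni t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The first two theorems are guarantees for this algorithm.

\begin{theorem}[Almost sure convergence]
\label{thm:as}
Let $\Phi$ be a $(D,H,\nu)$-center map with $\nu>\beta$. If $F$ is
$\Phi$-coherent and its sublevel sets in $\X$ are bounded, then $x_t\to x^*$ and
$y_t\to x^*$ almost surely.
\end{theorem}

\begin{theorem}[Rate of the last iterate]
\label{thm:rate}
Let $\Phi$ be a $(D,H,\nu)$-center map with $\nu>\beta$. If $F$ is
$\Phi$-star-convex, then for all $T\ge1$,
\[
\Exp[F(x_T)]-F^*\le\frac{G\,\Gamma}{T^\beta},\qquad
\Gamma=C_{\beta,\nu}\left(1+D\ln(e+D)+\big(H\ln(e+D)\big)^{\frac1{1-\nu}}\right),
\]
where $C_{\beta,\nu}$ depends only on $\beta$ and $\nu$.
\end{theorem}

The single choice $\beta=\frac12$ gives the rate $O(T^{-1/2})$ for all
$\nu>\frac12$. This is optimal already for convex functions~\cite{NY83}. For
$\nu\le\frac12$, every exponent below $\nu$ is attained. The next theorem shows
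that no exponent above $\nu$ is. An \emph{exact query} returns both $F$ and
$\grad F$ at a point of $\X$.

\begin{theorem}[Matching lower bound]
\label{thm:lower}
There is an absolute constant $H_0$ with the following property. Let
$\nu\in(0,\frac12]$ and $\eta>0$. For every sufficiently large $T$ there is $d$
such that, for any randomized algorithm that makes $T$ exact queries in
$\X=\Delta_d$ and outputs $\hat x\in\X$,
\[
\Exp[F(\hat x)]-F^*\ge T^{-\nu-\eta}
\]
for some $F$ that has $\norm{\grad F}\le1$ on $\X$ and is $\Phi$-star-convex for
a $(1,H_0,\nu)$-center map $\Phi$.
\end{theorem}

Hence, for $G=D=1$ and any fixed $H\ge H_0$, the minimax error, taken over all
dimensions and domains, is $T^{-\min\{\nu,1/2\}+o(1)}$ for every $\nu\in(0,1)$.
Finally, the algorithm has to be randomized.

\begin{theorem}[No deterministic rate]
\label{thm:det}
There are absolute constants $L_1,c_1>0$ with the following property. For every
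$T$ there is $d$ such that, for any deterministic algorithm that makes $T$ exact
queries in $\X=\Delta_d$, all queries and the output have error at least $c_1$ on
some $F$ that has $\norm{\grad F}\le1$ on $\X$ and is $\Phi$-star-convex for an
$L_1$-Lipschitz map $\Phi:\X\to\X$.
\end{theorem}

With exact gradients, projected stochastic gradient descent and FTRL are
deterministic. So Theorem~\ref{thm:det} applies to them, for any deterministic
choice of learning rates and regularizers.

\section{Dyadic FTRL with Rescaled Gradients}
\label{sec:ftrl}

Each $z_{I,t}$ is an FTRL prediction whose regularizer is the Fenchel conjugate
of a multiple of $\cosh\norm{\cdot}$. Like the regularizer of~\cite{OP21}, it
grows as $\norm u\ln\norm u$. Its regret bound is standard, and is proved in
Appendix~\ref{app:ftrl}. Both lemmas of this section hold on every sample path.

\begin{lemma}[Regret on one interval]
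\label{lem:node}
For every dyadic interval $I$ of depth $j$, every $T\ge\min I$, and every
$u\in\R^d$,
\[
\sum_{t\in I,\ t\le T}\ip{\wt g_t}{z_{I,t}-u}
\le3G\sqrt{|I|}\left(2^{-j}+\norm u\ln(2^{j+1}\norm u)\right).
\]
\end{lemma}

The center moves only when the iterate does, and the last term of $\wt g_t$
charges the learners for that movement. This gives a regret bound with no path
length on its right-hand side. Define
\[
r_t=\ip{g_t}{w_t-\Phi(y_t)},\qquad \delta_t=\norm{x_t-x_{t-1}},\qquad
Z_T=\sum_{t=1}^Tt^{-\beta}\norm{z_t}.
\]

\begin{lemma}[Regret against a moving center]
\label{lem:regret}
If $\Phi$ is a $(D,H,\nu)$-center map with $\nu>\beta$, then for all $T\ge1$,
\begin{align}
\sum_{t=1}^Tt^{1-\beta}\delta_t&\le(2+1/\beta)Z_T,\label{eq:move}\\
\sum_{t=1}^Tr_t+\frac G2Z_T&\le G\,\Gamma\,T^{1-\beta}.\label{eq:regret}
\end{align}
\end{lemma}
\begin{proof}
The projection is non-expansive and fixes $0$ and $x_{t-1}$. Therefore
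$t\norm{x_t}\le\sum_{s\le t}\norm{z_s}$ and
$t\delta_t\le\norm{z_t}+\norm{x_{t-1}}$. Together with
$\sum_{t\ge s}t^{-1-\beta}\le(1+1/\beta)s^{-\beta}$, this gives~\eqref{eq:move}.

Let $u_t=\Phi(x_t)$ and $n_t=\dir(\hat x_t-x_t)$. The vector $n_t$ is an outer
normal of $\X$ at $x_t$, so $\ip{n_t}{x_t-u_t}\ge0$ and
$\ip{n_t}{w_t-x_t}=(t-1)\ip{n_t}{x_t-x_{t-1}}\ge0$. Also
$z_t-w_t=\norm{z_t-w_t}n_t$. Hence
\[
\ip{g_t+Gn_t}{z_t-u_t}-\ip{g_t}{w_t-u_t}
=\ip{g_t+Gn_t}{z_t-w_t}+G\ip{n_t}{w_t-u_t}\ge0 .
\]
Since $\ip{\dir(z_t)}{z_t-u_t}\ge\norm{z_t}-D$ and
$\norm{u_t-\Phi(y_t)}\le H\delta_t^\nu$, we obtain
\begin{equation}
\label{eq:round}
r_t+Gt^{-\beta}\norm{z_t}\le\ip{\wt g_t}{z_t-u_t}+GDt^{-\beta}+GH\delta_t^\nu .
\end{equation}

Fix an epoch $k$, and consider only its rounds $t\le T$ and its intervals with
$\min I\le T$. Let $P_k$ be the sum of $\delta_t$ over these rounds. Set
$u_I=u_{\min I}$ for the root, and $u_I=u_{\min I}-u_{\min I'}$ if $I$ has parent
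$I'$. Then $u_t=\sum_{I\ni t}u_I$ and $\norm{u_I}\le2D$. At depth $j\ge1$ only
right children have $u_I\ne0$, and their parents are disjoint. By concavity of
$s\mapsto s^\nu$,
\[
\sum_{I:\ j(I)=j}\norm{u_I}\le H2^{j(1-\nu)}P_k^\nu,
\qquad
\sum_t\delta_t^\nu\le2^{k(1-\nu)}P_k^\nu .
\]
Write $\Lambda=\ln(e+D)$, and let $C$ denote constants that depend only on
$\beta$ and $\nu$. We apply Lemma~\ref{lem:node} to each $I$ with comparator
$u_I$. The root contributes at most $CG2^{k/2}(1+D\Lambda)$. Depth $j\ge1$
contributes at most $CG2^{(k-j)/2}(1+j\Lambda H2^{j(1-\nu)}P_k^\nu)$. Since
$j\le k$ and $\beta\le\frac12$,
\[
2^{(k-j)/2}\,2^{j(1-\nu)}\le2^{k(1-\beta)}\,2^{-j(\nu-\beta)} .
\]
Summing over depths and then over epochs, \eqref{eq:round} gives
\[
\sum_{t=1}^Tr_t+GZ_T\le
CG\sum_{k:\ 2^k\le T}2^{k(1-\beta)}\left(1+D\Lambda+H\Lambda P_k^\nu\right).
\]
By Young's inequality,
$CH\Lambda P_k^\nu\le\frac{P_k}{2(2+1/\beta)}+C'(H\Lambda)^{1/(1-\nu)}$, with
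$C'$ depending only on $\beta$ and $\nu$. By~\eqref{eq:move},
$\sum_k2^{k(1-\beta)}P_k\le(2+1/\beta)Z_T$. So the terms containing $P_k$ total
at most $GZ_T/2$, and~\eqref{eq:regret} follows.
\end{proof}

\section{Multiscale Ratchet}
\label{sec:ratchet}

We now build the function behind Theorem~\ref{thm:lower}. The lemmas of this
section are proved in Appendix~\ref{app:ratchet}.

Some coordinates act as clocks, which $\Phi$ advances at a speed of order one.
Other coordinates, called teeth, are pushed only during a short range of clock
readings. H\"older continuity allows a push of size $\ell^\nu$ during a range of
length $\ell$. So there is room for about $1/\ell$ successive descent directions
of slope $\ell^\nu$, which suggests error $T^{-\nu}$ after $T=1/\ell$ queries.

There are two obstacles. First, a continuous map of a compact convex set into
itself has a fixed point, where all clocks stop. We put these points out of
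reach. Second, the gains from all the teeth cannot be added while keeping the
gradient bounded. We let old gains fade, and we reveal coarser teeth only where
they are needed to make up for the fading.

\begin{lemma}[Distant fixed points]
\label{lem:ls}
There are absolute constants $\gamma\in(0,\frac16]$ and $L_0\ge1$ such that, for
every $T$, there are integers $0=M_0<M_1<\dots<M_{T+1}=M$ and a map
$f:\Delta_M\to\Delta_M$ with the following properties. It is $L_0$-Lipschitz for
$\norm\cdot_\infty$, and $\norm{f(p)}_1\le1-2\gamma$ for all $p$. If $0\le t\le T$
and $p$ is supported on $[M_t]$, then $\norm{f(p)-p}_\infty\ge4\gamma$ and
$f_i(p)<\gamma$ for all $i>M_{t+1}$.
\end{lemma}

\paragraph{Parameters}
Fix $\nu\in(0,\frac12]$ and a number of levels $K\ge2$. Let
$B=\lceil T^{1/(K-1)}\rceil$ and, for $k\in[K]$,
\[
\ell_k=B^{k-K-2},\qquad \lambda=\frac{\ell_1^\nu}B,\qquad
\epsilon=\frac\lambda B,\qquad \rho_k=\frac{12\cdot4^{K-k}}\gamma,\qquad
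\delta=\frac\gamma{2\sum_k\rho_k}.
\]
We assume that $B$ is large enough in terms of $K$.

\paragraph{Clocks}
A \emph{clock} is a pair $c=(i,\pm)$ with $i\in[M]$. At $p\in\Delta_M$ it has
reading $s_c=\pm p_i$ and speed $v_c=\pm(f_i(p)-p_i)\le1$. It is \emph{running}
if $v_c\ge2\gamma$. Since $\norm{f(p)-p}_1\le2$, at most $1/\gamma$ clocks are
running, and at most $2/\gamma$ have $v_c>\gamma$.

Choose smooth weights $\omega_c:\R^M\to[0,1]$ such that, on $\Delta_M$,
$\omega_c=0$ where $v_c\le2\gamma$ and $\omega_c=1$ where $v_c\ge3\gamma$. Their
Lipschitz constant can be taken absolute: extend $v_c$ to a Lipschitz function on
$\R^M$, mollify it, and compose with a smooth step. For a clock that is not
running, both $\omega_c$ and $\grad\omega_c$ vanish.

\paragraph{Teeth}
Let $b(u)=\sin^2(\pi u/2)$ on $[0,2]$ and $b(u)=0$ elsewhere. Define
\[
\bar b(u)=\frac1B\sum_{i=1}^Bb(u-1-i),\qquad \kappa(u)=\int_0^u(b-\bar b).
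\]
The integer translates of $b$ sum to $1$, and so do those of $\bar b$. Also
$\bar b\le1/B$. The function $\kappa$ rises from $0$ to $1$ on $[0,2]$, falls
back to $0$ on $[2,B+3]$, and vanishes elsewhere. Since $(b^2)'\le\pi b$, we have
$b^2\le4\kappa$.

A \emph{tooth} of level $k\in[K]$ is a pair $(k,m)$, where $m$ is an integer with
$|m|\le2/\ell_k$. It has a coordinate $q_{km}$. For $s\in[-1,1]$ and $q\ge0$, set
\[
u_{km}(s)=\frac s{\ell_k}-m,\qquad
a_{km}=1-\exp\left(-\frac{q_{km}}{\lambda\ell_k}\right),\qquad
\alpha_k(s,q)=\sum_ma_{km}\,\bar b(u_{km}(s)).
\]
The range of $m$ includes every integer with $u_{km}(s)\in[0,B+3]$. The number
$\alpha_k\in[0,1]$ measures the fraction of recently passed teeth of level $k$
that have been pushed. We put $\alpha_0=1$.

\paragraph{The function and its center map}
A point is $x=(p,q,\xi)\in\Delta_n$, where $\xi$ is one more coordinate, the
\emph{exit}. Define
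\begin{gather*}
R(s,q)=\sum_{k=1}^K\rho_k\ell_k\sum_ma_{km}\,\kappa(u_{km}(s)),\qquad
U(p,q)=\sum_c\omega_c(p)R(s_c,q),\qquad
\Psi(x)=\epsilon(2-U)-\xi,\\
\Phi(x)=(f(p),\varphi(p),\gamma),\qquad
\varphi_{km}(p)=\frac{4\lambda}{\delta^2}\sum_c\omega_c(p)\,b(u_{km}(s_c)).
\end{gather*}
The same formulas define $\Psi$ as a $C^1$ function on $\R^n$.

\begin{lemma}[Regularity]
\label{lem:size}
On $\Delta_n$ we have $0\le U\le\frac12$ and $\norm{\grad\Psi}\le\frac32$. The
map $\Phi$ takes values in $\Delta_n$ and is $\nu$-H\"older with an absolute
constant $H_0$.
\end{lemma}

To each coordinate $j$ we attach a compact set $A_j\subseteq\Delta_n$, where its
partial derivative is needed for descent. We also attach a relatively open set
$O_j\supseteq A_j$, where that derivative may be shown to the algorithm.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|l|l}
coordinate & $A_j$ & $O_j$\\\hline
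$p_i$ & $|f_i(p)-p_i|\ge2\gamma$ & $|f_i(p)-p_i|>\gamma$\\\hline
$q_{km}$ & some $c$ has $v_c\ge2\gamma$, $u_{km}(s_c)\in[0,2]$,
& some $c$ has $v_c>\gamma$, $u_{km}(s_c)\in(-1,3)$,\\
& and $\alpha_{k-1}(s_c,q)\ge\frac12$ & and $\alpha_{k-1}(s_c,q)>\frac14$\\\hline
$\xi$ & $\norm{f(p)-p}_\infty\le3\gamma$, or & $\norm{f(p)-p}_\infty<4\gamma$, or\\
& some $c$ has $\alpha_K(s_c,q)\ge\frac12$ & some $c$ has $\alpha_K(s_c,q)>\frac14$
\end{tabular}
\end{center}

\begin{lemma}[Key inequality]
\label{lem:key}
Let $x\in\Delta_n$ have $\xi\le\gamma/2$. Let $\mu\in[0,1]^n$ satisfy $\mu_j=1$
whenever $x\in A_j$. Then
\[
\sum_{j=1}^n\mu_j\,\partial_j\Psi(x)\,(x_j-\Phi_j(x))\ge4\epsilon .
\]
\end{lemma}

\begin{lemma}[The exit stays hidden]
\label{lem:count}
Let $S_0=\emptyset$. For $t\in[T]$, let $x^t\in\Delta_n$ be supported on
$S_{t-1}$, and let $S_t=S_{t-1}\cup\{j:x^t\in O_j\}$. Then the exit is not in
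$S_T$.
\end{lemma}

The last lemma removes the derivatives that are not needed, while barely changing
the function values.

\begin{lemma}[Masking]
\label{lem:mask}
There are $\zeta\in(0,\epsilon/4]$, a $C^1$ function $\wt\Psi$ on $\R^n$, and a
coordinatewise map $\sigma:\Delta_n\to\Delta_n$ that sends every coordinate in
$[0,\zeta]$ to $0$, such that the following hold for all $x\in\Delta_n$.
\begin{enumerate}
\item[(a)] $|\wt\Psi(x)-\Psi(x)|\le\epsilon/4$ and
$\|\grad\wt\Psi(x)-(\mu_j\partial_j\Psi(x))_j\|\le\epsilon/4$, for some
$\mu\in[0,1]^n$ with $\mu_j=1$ whenever $x\in A_j$.
\item[(b)] If $S$ contains every $j$ with $x_j>\zeta$ or $\sigma(x)\in O_j$, then
$\wt\Psi$ has the same value and gradient at $x$ and at $x_S$, and this gradient
is supported on $S$.
\end{enumerate}
\end{lemma}

\section{Proofs of the Main Results}
\label{sec:proofs}

The first two proofs share an identity. For $\tau\in(t-1,t]$, let
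$x(\tau)=w_t+\frac{t-1}\tau(x_{t-1}-w_t)$. This path runs from $x_{t-1}$ to
$x_t$ and satisfies $\tau x'(\tau)=w_t-x(\tau)$. For $t=1$ it is constant,
because $z_1=0$. Thus
\begin{equation}
\label{eq:path}
\ip{\grad F(x(\tau))}{w_t-\Phi(x(\tau))}
=\tau\frac{d}{d\tau}F(x(\tau))+h(x(\tau)).
\end{equation}
Let $\cF_t$ be generated by the first $t$ rounds. Then $x_t$ and $w_t$ are
$\cF_{t-1}$-measurable and $y_t=x(\tau_t)$. So
$\Exp[r_t\mid\cF_{t-1},\tau_t]$ equals~\eqref{eq:path} at $\tau=\tau_t$. For each
$t$ the iterates are bounded by a deterministic constant, so all expectations
below exist.

\subsection{Proof of Theorem~\ref{thm:as}}

\begin{proof}
Let $b_t=G\Gamma t^{1-\beta}$ and $Q_t=b_t-\sum_{s\le t}r_s$. By
Lemma~\ref{lem:regret}, $Q_t\ge GZ_t/2\ge0$. Let $h_t\ge0$ be the minimum of $h$
on $[x_{t-1},x_t]$. For $t\ge3$, \eqref{eq:path} gives
\[
\Exp[r_t/\tau_t\mid\cF_{t-1}]\ge F(x_t)-F(x_{t-1})+h_t/t .
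\]
We substitute $r_t=b_t-b_{t-1}+Q_{t-1}-Q_t$ and use
\[
\frac1{\tau_{t-1}}-\Exp\left[\frac1{\tau_t}\right]
\ge\int_{t-1}^t\left(\frac1{t-1}-\frac1\tau\right)d\tau\ge\frac1{2t^2}.
\]
It follows that $Y_t=F(x_t)-F^*+Q_t/\tau_t\ge0$ satisfies
\[
\Exp[Y_t\mid\cF_{t-1}]\le
Y_{t-1}+\frac{b_t-b_{t-1}}{t-1}-\frac{h_t}t-\frac{Q_{t-1}}{2t^2}.
\]
The terms $(b_t-b_{t-1})/(t-1)$ are deterministic and summable. Adding their
tail sum to $Y_t$ gives a non-negative supermartingale. Hence, almost surely,
$Y_t$ has a finite limit and $\sum_t(h_t/t+Q_t/t^2)<\infty$.

In particular $\sum_tZ_t/t^2<\infty$. By~\eqref{eq:move} and an exchange of
summations, $\sum_tt^{-\beta}\delta_t<\infty$. Therefore
$\sum_t\frac1t(h_t+Q_t/t+\delta_t)<\infty$, and $h_t+Q_t/t+\delta_t\to0$ along a
subsequence.

Since $Y_t$ is bounded, so are $F(x_t)$ and $x_t$. Along the subsequence, every
cluster point of $x_t$ is a zero of the continuous function $h$, so it equals
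$x^*$. The limit of $Y_t$ is therefore $0$, and $F(x_t)\to F^*$ along the whole
sequence. Boundedness and uniqueness of the minimizer give $x_t\to x^*$. Finally,
$y_t\in[x_{t-1},x_t]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{proof}
Since $h\ge F-F^*$, the right-hand side of~\eqref{eq:path} is at least the
derivative of $\tau(F(x(\tau))-F^*)$. Integrating over $(t-1,t]$,
\[
\Exp[r_t\mid\cF_{t-1}]\ge t(F(x_t)-F^*)-(t-1)(F(x_{t-1})-F^*).
\]
We sum over $t$, take expectations, and use~\eqref{eq:regret} to get
$T(\Exp[F(x_T)]-F^*)\le G\Gamma T^{1-\beta}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Choose $K$ with $\frac{\nu(K+1)+2}{K-1}<\nu+\eta$. Since
$\epsilon=B^{-\nu(K+1)-2}$, we have $\epsilon/24\ge T^{-\nu-\eta}$ for large $T$.
Define the $C^1$ function
\[
F_0=\frac{\max\{\wt\Psi,0\}^2}{12\epsilon}.
\]
By Lemmas~\ref{lem:size} and~\ref{lem:mask}(a), on $\Delta_n$ we have
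$\frac54\epsilon-\xi\le\wt\Psi\le3\epsilon-\xi$ and $\|\grad\wt\Psi\|\le2$. So
$\norm{\grad F_0}\le1$, the minimum of $F_0$ is $0$, and
\begin{equation}
\label{eq:high}
F_0(x)\ge\epsilon/12\qquad\text{whenever }\xi\le\zeta .
\end{equation}
Where $\wt\Psi>0$ we have $\xi\le3\epsilon\le\gamma/2$. There,
Lemmas~\ref{lem:key} and~\ref{lem:mask}(a), with $\norm{x-\Phi(x)}\le2$, give
$\langle\grad\wt\Psi(x),x-\Phi(x)\rangle\ge3\epsilon\ge\wt\Psi(x)$. Hence $F_0$ is
$\Phi$-star-convex.

Let $\iota:[n]\to[d]$ be a uniformly random injection. For $X\in\Delta_d$, let
$x=(X_{\iota(j)})_j\in\Delta_n$ and $F(X)=F_0(x)$. Place $\Phi(x)$ in the
coordinates $\iota(j)$ and zeros elsewhere. This is a $(1,H_0,\nu)$-center map on
$\Delta_d$, with respect to which $F$ is star-convex.

Fix the random bits of the algorithm and run it against the following simulated
oracle, starting from $S_0=\emptyset$. On query $X^t$, with corresponding
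$x^t\in\Delta_n$, set
\[
S_t=S_{t-1}\cup\{j:\sigma(x^t_{S_{t-1}})\in O_j\}.
\]
Return the value of $F_0$ at $x^t_{S_t}$. As the gradient, return its partial
derivatives for $j\in S_t$, placed in the coordinates $\iota(j)$, and zeros
elsewhere. Denote the output by $X^{T+1}$. By Lemma~\ref{lem:count}, applied to
the points $\sigma(x^t_{S_{t-1}})$, the exit is not in $S_T$.

Before round $t$, the simulation has read $\iota$ only on $S_{t-1}$. Given what
it has read, $X^t$ is fixed, and each $\iota(j)$ with $j\notin S_{t-1}$ is uniform
on at least $d-n$ coordinates. At most $1/\zeta$ coordinates of $X^t$ exceed
$\zeta$. So the event
\[
x^t_j\le\zeta\qquad\text{for all $t\le T+1$ and all $j\notin S_{t-1}$}
\]
fails with probability at most $\frac{(T+1)n}{\zeta(d-n)}$. This is at most
$\frac12$ for large $d$.

On this event $\sigma(x^t)=\sigma(x^t_{S_{t-1}})$, so by Lemma~\ref{lem:mask}(b)
all simulated answers are the true ones. The true run then has the same output,
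whose error is at least $\epsilon/12$ by~\eqref{eq:high}. Averaging over $\iota$
and the random bits, some fixed $\iota$ gives expected error at least
$\epsilon/24$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}

\begin{proof}
Take $f$ from Lemma~\ref{lem:ls}, a small absolute constant $\zeta>0$, and $d$
large in terms of $T$. Treat the output as query $T+1$. We build an injection
$\iota:[M]\to[d]$ while answering.

On query $X^t$, assign $\iota(M_{t-1}+1),\dots,\iota(M_t)$ to unused coordinates
on which $X^1,\dots,X^t$ are all at most $\zeta$. Let $p_i=X^t_{\iota(i)}$ for
$i\le M_{t-1}$ and $p_i=0$ otherwise. By Lemma~\ref{lem:ls}, some $i\le M_t$ has
$|p_i-f_i(p)|\ge4\gamma$. Let $n_t$ be the basis vector $e_{\iota(i)}$ times the
sign of $p_i-f_i(p)$. Answer with value $\gamma^2/16$ and gradient $\gamma n_t/2$.
A repeated query keeps its earlier answer.

At the end, choose an unused coordinate $\xi$ such that $X^t_\xi\le\zeta$ and
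$|X^s_\xi-X^t_\xi|\le\zeta\norm{X^s-X^t}$ for all $s,t$. All these choices are
possible for large $d$, because each constraint excludes at most $\zeta^{-2}$
coordinates.

Let $p(X)=(X_{\iota(i)})_i$. Define $\Phi(X)$ to be
$\max\{f_i(p(X))-\gamma,0\}$ in coordinate $\iota(i)$, $\gamma$ in coordinate
$\xi$, and zero elsewhere. Then $\Phi(X)\in\Delta_d$. At most $1/\gamma$ of the
coordinates $\iota(i)$ are non-zero, so $\Phi$ is Lipschitz with constant
$L_1=L_0\sqrt{2/\gamma}$. The vector $p(X^t)$ is within $\zeta$, in
$\norm\cdot_\infty$, of the vector $p$ used to answer $X^t$. Hence
\[
\ip{n_t}{X^t-\Phi(X^t)}\ge4\gamma-\gamma-(L_0+1)\zeta\ge2\gamma .
\]

It remains to interpolate the answers. There is a smooth $2\zeta$-Lipschitz
function $\chi$ with $\chi(X^t)=X^t_\xi$ for all $t$: take a $\zeta$-Lipschitz
extension, mollify it, and correct the finitely many values with small bumps. Let
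$\Psi(X)=\gamma/4-X_\xi+\chi(X)$. Choose a smooth cutoff
$\omega:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and satisfies
$|r\omega'(r)|\le\zeta$. Its support can be arbitrarily small, because
$\int_0^1dr/r=\infty$. Summing over the distinct queries, set
\[
\wt\Psi(X)=\Psi(X)+\sum_t\omega(\norm{X-X^t})\ip{n_t-\grad\Psi(X^t)}{X-X^t}.
\]
Take the supports disjoint, of radius at most $\zeta$, and so small that
$\ip{n_t}{X-\Phi(X)}\ge\gamma$ on the part of the $t$-th one in $\Delta_d$.

Then $\wt\Psi(X^t)=\gamma/4$ and $\grad\wt\Psi(X^t)=n_t$. On $\Delta_d$ we have
$\wt\Psi=\gamma/4-X_\xi+O(\zeta)$. The gradient of $\wt\Psi$ is within $O(\zeta)$
of $-e_\xi$ outside the supports, and within $O(\zeta)$ of the segment
$[-e_\xi,n_t]$ on the $t$-th support. The implied constants are absolute.

For small $\zeta$, wherever $\wt\Psi>0$ we have $X_\xi\le\gamma/3$, so
$\ip{-e_\xi}{X-\Phi(X)}\ge2\gamma/3$. Therefore
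$\langle\grad\wt\Psi(X),X-\Phi(X)\rangle\ge\gamma/3\ge\wt\Psi(X)$ at these points.
So $F=\max\{\wt\Psi,0\}^2$ is $\Phi$-star-convex, has $F^*=0$ and
$\norm{\grad F}\le1$, and agrees with all the answers. Take $c_1=\gamma^2/16$.
\end{proof}

\section{Discussions on Limitations and Future Work}
\label{sec:discussion}

We have determined the optimal exponent of $T$ for every H\"older exponent of the
center map. Several finer questions remain.

\paragraph{Optimality of the results}
For $\nu\le\frac12$ our bounds match only up to a factor $T^{o(1)}$. In
particular, we do not know whether $O(T^{-1/2})$ is attainable at $\nu=\frac12$.
We do not claim that the dependence on $D$ and $H$ is optimal.

\paragraph{Adapting to the exponent}
The choice $\beta=\frac12$ serves all $\nu>\frac12$. For rougher centers, $\beta$
must be chosen below $\nu$. It would be interesting to avoid this choice when $D$
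is also unknown.

\paragraph{Bounded sublevel sets}
Theorem~\ref{thm:as} does not contain the convergence theorem of~\cite{OP21},
which allows unbounded sublevel sets. With a fixed center, a Bregman divergence
keeps the iterates bounded. Our proof has only the function values for this
purpose. Theorem~\ref{thm:rate} does not need the assumption.

\paragraph{Dimension and subclasses}
Our lower bounds use a large dimension, which we have not made explicit. They
concern the whole class of $\Phi$-star-convex functions, so they leave open
whether functions with a convex reformulation are easier when $\nu<\frac12$.

\appendix

\section{Proof for Section~\ref{sec:ftrl}}
\label{app:ftrl}

\begin{proof}[Proof of Lemma~\ref{lem:node}]
Number the rounds of $I$ by $s=1,\dots,N$, where $N=|I|$, and let $m$ of them be
at most $T$. Let $\ell_s$ be the gradient $\wt g$ of round $s$ divided by
$3G\sqrt N$, so that $\norm{\ell_s}^2\le1/N$. Let $\theta_s=-\sum_{i\le s}\ell_i$,
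and let $z_s$ be the prediction of this learner in round $s$.

The Hessian of $\cosh\norm\theta$ has eigenvalues $\cosh\norm\theta$ and
$\sinh\norm\theta/\norm\theta\le\cosh\norm\theta$. Also
$\cosh\norm{\theta-r\ell_s}\le e^r\cosh\norm\theta$ for $r\in[0,1]$, and
$\int_0^1(1-r)e^r\,dr<1$. Taylor's theorem gives
\[
\cosh\norm{\theta_s}\le e^{1/N}\cosh\norm{\theta_{s-1}}
-\sinh(\norm{\theta_{s-1}})\ip{\dir(\theta_{s-1})}{\ell_s}.
\]
So $W_s=2^{-j}e^{-s/N}\cosh\norm{\theta_s}$ satisfies
$\ip{\ell_s}{z_s}\le W_{s-1}-W_s$. Therefore
\[
\sum_{s=1}^m\ip{\ell_s}{z_s-u}\le2^{-j}+\ip{\theta_m}u-W_m
\le2^{-j}+\sup_{r\in\R}\left(r\norm u-2^{-j-1}e^{r-1}\right).
\]
The supremum equals $\norm u\ln(2^{j+1}\norm u)$, with $0\ln0=0$. Multiply by
$3G\sqrt N$.
\end{proof}

\section{Properties of the Ratchet}
\label{app:ratchet}

In this appendix, $C$ denotes constants that depend only on $K$. They do not
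depend on $B$, $T$, or $M$.

\begin{proof}[Proof of Lemma~\ref{lem:ls}]
Lin and Sternfeld~\cite{LS85} proved that if a convex subset $\mathcal K$ of a
normed space is not totally bounded, then there is a Lipschitz map
$f^0:\mathcal K\to\mathcal K$ with $\inf_{p\in\mathcal K}\|f^0(p)-p\|>0$. We apply
this to $\mathcal K=\{p\ge0:\sum_ip_i\le1\}$ in the space $c_0$ of null sequences
with the supremum norm. This set contains all the basis vectors, so it is not
totally bounded.

Let $6\gamma\le1$ be the infimum, and let $f^1=(1-2\gamma)f^0$. Then
$\|f^1(p)-p\|_\infty\ge4\gamma$ on $\mathcal K$. The image under $f^1$ of the
points supported on $[M_t]$ is compact in $c_0$. So there is $M_{t+1}>M_t$ beyond
which all coordinates of this image are less than $\gamma$. Let $f$ consist of
the first $M$ coordinates of $f^1$. If $p$ is supported on $[M_t]$ with $t\le T$,
the discarded coordinates of $f^1(p)-p$ are less than $\gamma$, so the lower
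bound $4\gamma$ is preserved.
\end{proof}

The next two proofs use the derivatives
\begin{equation}
\label{eq:deriv}
\partial_sR=\sum_k\rho_k\Big(\sum_ma_{km}\,b(u_{km}(s))-\alpha_k(s,q)\Big),
\qquad
\frac{\partial R}{\partial q_{km}}
=\frac{\rho_k}\lambda(1-a_{km})\,\kappa(u_{km}(s))\ge0 .
\end{equation}
For fixed $s$ and $k$, at most $B+3$ values of $m$ have $\kappa(u_{km}(s))\ne0$.
Since $\ell_k\le B^{-2}$ and $q_{km}(1-a_{km})\le\lambda\ell_k$, this gives
\begin{equation}
\label{eq:small}
0\le R\le\frac CB,\qquad
0\le\sum_{k,m}q_{km}\frac{\partial R}{\partial q_{km}}\le\frac CB .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
Only the running clocks contribute to $U$ and $\grad U$, and there are at most
$1/\gamma$ of them. By~\eqref{eq:deriv} and~\eqref{eq:small}, $0\le U\le C/B$ and
$\norm{\grad U}\le C\sqrt B/\lambda$. Hence $\norm{\grad\Psi}\le1+C/\sqrt B$. Also
$\norm{\varphi(p)}_1\le C\lambda\le\gamma$, so $\Phi(x)\in\Delta_n$.

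Let $r=\norm{p-p'}\le2$. Then
\[
\norm{f(p)-f(p')}^2\le\norm{f(p)-f(p')}_1\norm{f(p)-f(p')}_\infty\le2L_0r,
\]
and $\sqrt r\le2r^\nu$ because $\nu\le\frac12$. Only clocks running at $p$ or $p'$
contribute to $\varphi(p)-\varphi(p')$, each through at most four teeth per level.
So
\[
\norm{\varphi(p)-\varphi(p')}\le C\lambda\min\{1,r/\ell_1\}
\le C\lambda(r/\ell_1)^\nu=(C/B)\,r^\nu .
\]
We can take $H_0=2\sqrt{2L_0}+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
The sum equals $\epsilon J+\mu_\xi(\gamma-\xi)$, where
$J=\sum_j\mu_j\,\partial_jU\,(\Phi_j(x)-x_j)$. We expand $J$ by the product rule.

By~\eqref{eq:small}, the terms containing $\grad\omega_c$ and the terms containing
$-q_{km}$ total at least $-C/B$. If $c=(i,\pm)$ is running, then the multiplier of
$p_i$ is $1$. So the terms containing $\partial_sR$ total
$\sum_c\omega_cv_c\,\partial_sR(s_c,q)$. Finally, the product of $\varphi_{km}$
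and $\partial U/\partial q_{km}$ is a double sum of non-negative terms over pairs
of clocks, of which we keep the diagonal. By~\eqref{eq:deriv},
\[
J\ge-\frac CB+\sum_{c\text{ running}}\ \sum_{k=1}^K\rho_kJ_{ck},
\]
where, writing $b_m=b(u_{km}(s_c))$, $\kappa_m=\kappa(u_{km}(s_c))$, and
$\alpha_k=\alpha_k(s_c,q)$,
\[
J_{ck}=\omega_cv_c\Big(\sum_ma_{km}b_m-\alpha_k\Big)
+\frac{4\omega_c^2}{\delta^2}\sum_m\mu_{km}(1-a_{km})\kappa_mb_m .
\]
In all cases $J_{ck}\ge-\omega_cv_c\ge-1$, so $J\ge-C$. If $x\in A_\xi$, the sum
in the lemma is therefore at least $\gamma/2-C\epsilon\ge4\epsilon$. Assume from
now on that $x\notin A_\xi$. It suffices to prove $J\ge4$.

Fix a running clock $c$. Suppose that $\alpha_{k-1}\ge\frac12$. Then $\mu_{km}=1$
for the at most two values of $m$ with $b_m>0$. Using $4\kappa\ge b^2$ and the
inequality $y^3/\delta^2\ge y-\delta$ for $y\ge0$,
\[
\frac{4\omega_c^2}{\delta^2}\kappa_mb_m\ge\frac{(\omega_cb_m)^3}{\delta^2}
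\ge\omega_cv_cb_m-\delta .
\]
Since $\sum_mb_m=1$, we conclude that
\begin{equation}
\label{eq:open}
J_{ck}\ge\omega_cv_c(1-\alpha_k)-2\delta
\qquad\text{whenever }\alpha_{k-1}\ge\tfrac12 .
\end{equation}
We have $\alpha_0=1$ and, as $x\notin A_\xi$, $\alpha_K<\frac12$. Let $k^*$ be the
first level with $\alpha_{k^*}<\frac12$. We use~\eqref{eq:open} for $k\le k^*$ and
$J_{ck}\ge-\omega_cv_c$ for $k>k^*$. Since $\sum_{k>k^*}\rho_k\le\rho_{k^*}/3$ and
$\rho_{k^*}\ge12/\gamma$,
\[
\sum_k\rho_kJ_{ck}
\ge\omega_cv_c\left(\frac{\rho_{k^*}}2-\frac{\rho_{k^*}}3\right)-2\delta\sum_k\rho_k
\ge\frac{2\omega_cv_c}\gamma-\gamma .
\]
Again because $x\notin A_\xi$, some clock has $v_c>3\gamma$ and hence
$\omega_c=1$. At most $1/\gamma$ clocks are running, so $J\ge6-1-C/B\ge4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
By Lemma~\ref{lem:ls} and induction, $S_t$ contains no coordinate $p_i$ with
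$i>M_t$. So $\norm{f(p)-p}_\infty\ge4\gamma$ at each $x^t$, and the exit can be
added only through the condition $\alpha_K>\frac14$.

Let $N_k$ be the number of teeth of level $k$ in $S_T$. In one step, at most
$2/\gamma$ clocks add at most four teeth of level $1$ each. Thus
$N_1\le8T/\gamma\le8B^{K-1}/\gamma$.

Suppose that $q$ is supported on $S_T$ and $\alpha_k(s,q)>\frac14$. Teeth outside
$S_T$ have $a_{km'}=0$, and $\bar b\le1/B$. So more than $B/4$ teeth
$(k,m')\in S_T$ satisfy $0\le s-m'\ell_k\le(B+3)\ell_k\le2B\ell_k$.

Now let $(k+1,m)\in S_T$ with $k\ge1$. When this tooth was added, we had
$\alpha_k(s,q)>\frac14$ for some $s$ with
$-\ell_{k+1}<s-m\ell_{k+1}<3\ell_{k+1}$. Hence more than $B/4$ teeth
$(k,m')\in S_T$ satisfy $|m'\ell_k-m\ell_{k+1}|<3\ell_{k+1}$. Each $m'$ satisfies
this inequality for at most six values of $m$. Therefore $N_k\ge(B/24)N_{k+1}$.

If the exit were in $S_T$, we would have $N_K\ge B/4$, and so $N_1\ge(B/24)^K$.
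For large $B$, this contradicts the upper bound on $N_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
The compact sets $A_j$ and $\Delta_n\setminus O_j$ are disjoint. Choose smooth
functions $E_j:\R^n\to[0,1]$ that equal $1$ on the first and $0$ on the second.
The gradient of $E_j$ vanishes wherever $E_j$ does. Let $\sigma:\R\to\R$ be $C^1$,
with $\sigma=0$ on $(-\infty,\zeta]$, $0\le\sigma'\le1$, and $\sigma'=1$ on
$[2\zeta,\infty)$. We apply it coordinatewise and define
\[
P_j(x)=\sigma(x_j)+E_j(\sigma(x))\,(x_j-\sigma(x_j)),\qquad \wt\Psi=\Psi\circ P .
\]
On $\Delta_n$ we have $0\le x_j-\sigma(x_j)\le2\zeta$. Let $\zeta\to0$ with $\Psi$
and the $E_j$ fixed. Uniformly on $\Delta_n$, $P(x)\to x$, and the Jacobian of $P$
differs by $o(1)$ from the diagonal matrix with entries
\[
\mu_j=\sigma'(x_j)+E_j(x)(1-\sigma'(x_j)).
\]
These entries lie in $[0,1]$, and $\mu_j=1$ on $A_j$. Uniform continuity of $\Psi$
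and $\grad\Psi$ on $\Delta_n$ gives (a) for small $\zeta$.

For (b), note that $\sigma(x)=\sigma(x_S)$. If $j\notin S$, then $\sigma(x_j)$,
$\sigma'(x_j)$, $E_j(\sigma(x))$, and $\grad E_j(\sigma(x))$ all vanish. So $P_j$
and the $j$-th row and column of the Jacobian of $P$ vanish, both at $x$ and at
$x_S$. All other entries of $P$ and of its Jacobian agree at the two points. The
chain rule gives (b).
\end{proof}

\end{document}
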